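# The Limit of Linear-Time Approximation for the Multiple-Choice Multidimensional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiple-Choice Multidimensional Knapsack Problem asks for a most profitable set of items, at most one from each class, that respects $d$ capacities. For $n$ items in $m$ classes, He, Leung, Lee and Pinedo obtained the ratio $1+2d+(\frac12)^t$ in $O(n(t+\log m))$ time. We determine how far this can be improved, for every fixed $d\ge2$, when the data are integers of unrestricted size and time is the number of arithmetic operations and comparisons, with no rounding operation. For $2\le t\le n$, the ratio $d+(\frac12)^t$ can be obtained deterministically in $O(n\log t)$ time, and it requires $\Omega(n\log t)$ time even with randomization. The ratio $d$ requires $\Omega(n\log n)$ time. Thus a constant ratio is attainable in linear time in this model if and only if it exceeds $d$. The lower bounds use no complexity hypothesis and hold with only $d+1$ classes.

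**Mathematics Subject Classification.** 68Q17, 68W25, 90C27.

**Keywords.** Multiple-Choice Multidimensional Knapsack Problem (MMKP), worst-case performance ratio, randomized algebraic computation tree, Newton polytope.

## 1. Introduction

An instance of the Multiple-Choice Multidimensional Knapsack Problem (MMKP) consists of a capacity $b$ and of $n$ items, partitioned into classes $N_1,\dots,N_m$. Item $j$ has a profit $c_j$ and weights $a_j^1,\dots,a_j^d$. All these numbers are positive integers. The problem is:

$$
\begin{aligned}
\text{maximize}\quad & \sum_{j=1}^n c_jx_j\\
\text{subject to}\quad & \sum_{j=1}^n a_j^hx_j\le b,\quad h=1,\dots,d,\\
& \sum_{j\in N_i}x_j\le1,\quad i=1,\dots,m,\\
& x_j\in\{0,1\},\quad j=1,\dots,n.
\end{aligned}
$$

Let $f^*$ be the optimal value. An algorithm has ratio $\rho$ if it returns a value $f^0$ with $f^0\le f^*\le\rho f^0$. When every class is a singleton, we speak of the ordinary $d$-dimensional knapsack problem.

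Throughout, $d\ge2$ is fixed, and hidden constants may depend on it. We use the real RAM: the operations $+,-,\times,\div$ and comparisons take unit time, and no rounding or bit operations are applied to the data.

Gens and Levner [7] used an approximate binary search for the problem with one capacity. He, Leung, Lee and Pinedo [11] refined this search and carried it over to MMKP, where it gives the ratio $1+2d+(\frac12)^t$ in $O(n(t+\log m))$ time. This time is linear for fixed $m$ and $t$. Their result raises three questions. Which number can replace $1+2d$? Can the term $(\frac12)^t$ be removed? How must the time grow with $t$?

The best ratio in linear time that we know of is $d+1$. Caprara *et al.* [5] obtained it for the ordinary problem by rounding the linear relaxation. The argument extends to MMKP, whose relaxation can also be solved in linear time (Zemel [15]; see also Megiddo and Tamir [13]).

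With more time one can do better. Patt-Shamir and Rawitz [14] gave a polynomial time approximation scheme for MMKP. For the ordinary problem with $d=2$, Bringmann, Kulik and Węgrzycki [3] recently obtained the ratio $\frac32+\epsilon$ in $n(\epsilon^{-1}\log n)^{O(1)}$ time. Their method of creating slack in all dimensions but one also yields the ratio $d+\epsilon$ for the ordinary problem in $n(\epsilon^{-1}\log n)^{O(d)}$ time. The lower bounds in [3], and those of Doron-Arad, Kulik and Manurangsi [6], are conditional and concern the exponent of $n$.

We answer the three questions. The number $1+2d$ can be replaced by $d$ and by nothing smaller. The additive term then cannot be removed. For $2\le t\le n$, the optimal time is $\Theta(n\log t)$. We also show that the ordinary problem needs $\Omega(n\log n)$ time for ratio $d$. In particular, the algorithm of [3] for $d=2$ cannot be made linear on the real RAM.

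Lower bounds in this model are usually proved by counting connected components, as in Ben-Or [2]. For randomized algorithms, Grigoriev *et al.* [10] introduced an argument with leading terms, which Grigoriev and Karpinski [9] and Grigoriev [8] combined with degree bounds. These three papers treat exact membership in arrangements and polyhedra, where the problem dictates the boundary between acceptance and rejection. An approximation algorithm may put that boundary anywhere inside a gap. We adapt their ideas to this situation by counting faces of Newton polytopes.

Section 2 gives three auxiliary algorithms, and Section 3 combines them to obtain the ratio $d+(\frac12)^t$. Section 4 proves the bound on Newton polytopes, and Section 5 derives the lower bounds.

## 2. Three auxiliary algorithms

In Sections 2 and 3 we divide the weights by $b$, so that the capacity is $1$, and discard the items that do not fit alone. Let $P$ be the largest remaining profit. We write $c(S)$ and $a^h(S)$ for sums over a set $S$, and put $\bar a_j=\sum_h a_j^h$ and $\bar a(S)=\sum_h a^h(S)$.

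We use the fact that the linear relaxation of MMKP, with a fixed number $d\ge1$ of arbitrary capacities, can be solved in $O(n)$ time [13, 15]. We may assume that at most $d$ classes are fractional. To see this, give each class a null item that takes up its slack. If $d+1$ classes are fractional, choose two positive variables in each. Some nonzero transfer within these pairs preserves all $d$ weights and does not decrease the profit. Apply it until a variable vanishes, and repeat. This takes $O(n)$ time in all.

Dropping the fractional classes loses at most $d$ times the largest profit. In particular, the relaxation has value at most $(d+1)f^*$.

We also need short lists of light items. Fix a dimension $h$ in which weights are compared, and a constant $K$. The *$K$-list* of a set $F$ is built by inserting its items one at a time. If the list then has two items of one class, drop the heavier. If it has $K+1$ items of distinct classes, drop the heaviest. This takes $O(|F|)$ time, and induction gives the following property.

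**(R)** For each $j\in F$, the list contains an item of the class of $j$ that is no heavier than $j$, or it contains $K$ items of distinct classes that are all no heavier than $j$.

Put $\delta=1/(1200d)$. A feasible set is *loose* if its weight is at most $1-\delta$ in all dimensions except possibly one. The idea of comparing with such sets comes from [3]. Let $\kappa=d(d+1)^2(d+2)$.

**Algorithm A**

**Step 0.** Let $z$ be the value of the linear relaxation. Call item $j$ large if $c_j>z/\kappa$, and small otherwise. Perform Steps 1 and 2 for each dimension $h$.

**Step 1.** The type of a large item $j$ consists of $\lceil\kappa^2c_j/z\rceil$ and the numbers $\lceil\kappa a_j^g/\delta\rceil$ for $g\ne h$. Form the $(\kappa^2+\kappa)$-list of each type.

**Step 2.** For each feasible set $B$ of listed items, solve the relaxation with capacities $1-a^g(B)$, $g=1,\dots,d$, on the small items of the classes that do not meet $B$. Drop the fractional classes and add the remaining chosen items to $B$.

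**Step 3.** Return the best set found.

**Lemma 2.1.** *Algorithm A runs in $O(n)$ time. For every loose set $T$, it returns a feasible set of profit at least $c(T)-f^*/(d(d+1))$.*

*Proof.* There are $O(1)$ types, so the type of an item is found by $O(1)$ comparisons. There are also $O(1)$ sets $B$. This gives the running time, and feasibility is clear.

Choose $h$ so that $a^g(T)\le1-\delta$ for $g\ne h$. The set $T$ has fewer than $\kappa$ large items. We replace them one at a time by listed items of the same type that are no heavier in dimension $h$.

If (R) supplies an item of the same class, we use it. Otherwise it supplies $\kappa^2+\kappa$ candidates from distinct classes. At least $\kappa^2$ of these classes contain no large item of the current set. The small items of the set have total profit at most $z$. Hence one of these classes contributes at most $z/\kappa^2$ to the current set. We delete its item, if there is one, and use its candidate.

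Each replacement loses at most $2z/\kappa^2$ in profit and adds at most $\delta/\kappa$ in each dimension $g\ne h$. The final set is therefore feasible and has profit at least $c(T)-2z/\kappa$. Its large items form a set $B$ of Step 2, and its small items are feasible for the corresponding relaxation. Rounding loses at most $dz/\kappa$. The total loss is at most $(d+2)z/\kappa\le f^*/(d(d+1))$. □

**Algorithm B**

**Step 1.** On the items with $\bar a_j\le\frac12$, solve the one-dimensional relaxation with weights $\bar a_j$ and capacity $\frac12$.

**Step 2.** Return the items chosen integrally. If there is a fractional class, add its most profitable item among those with a positive variable.

**Lemma 2.2.** *Algorithm B runs in $O(n)$ time. For every feasible set $T$ with $\bar a(T)\le\frac12$, it returns a feasible set of profit at least $c(T)$.*

*Proof.* The set $T$ is feasible for the relaxation, and Step 2 loses no profit. The returned set $S$ satisfies $\bar a(S)\le\frac12+\frac12$. □

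The third algorithm treats one item of profit close to $P$ together with a remainder whose profit may be exponentially smaller. Let $t\ge2$ be an integer. A pair $(u,R)$ with $u\notin R$ is *critical* if $\{u\}\cup R$ is feasible, $u$ has weight at most $\frac34$ in all dimensions except possibly one, and

$$
\bar a(R)\le\frac1{1200},\qquad \max\{2^{-t}P,\;P-c_u\}\le c(R)\le P .
$$

We examine all the scales $z_k=2^{-k}P$, $k=0,\dots,t$, together. Put $\eta=1/100$ and $K=\eta^{-4}+1$.

We first separate the profits by the shifting technique [12]. The *level* of item $j$ is the largest $\ell\in\{0,\dots,t+3\}$ with $c_j\le\eta^\ell P$. Given a shift $\sigma\in\{0,1,2,3\}$, remove the levels congruent to $\sigma$ modulo $4$. The maximal runs of remaining levels are called *blocks*, and each has at most three levels. A *subclass* consists of the items of one class whose levels lie in one block.

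Profits in different blocks differ by a factor of at least $1/\eta$. Summing a geometric series gives the following property.

**(S)** If a set of items from the blocks has at most one item in each subclass, then keeping only its most profitable item in each class loses at most a fraction $\eta$ of its profit.

An item $j$ is *admissible* at scale $k$ if its level lies in a block and

$$
12z_k\bar a_j\le c_j\le z_k. \tag{1}
$$

The first inequality is a density test of the kind used in [7, 11]. An admissible item is *small* at scale $k$ if the first level $\ell$ of its block satisfies $\eta^\ell P\le\eta z_k$. Otherwise it is *large*.

A small item has profit at most $\eta z_k$. A block containing level $t+3$ starts at level $t+1$ or later, so it has no large items. It follows that a large item has profit greater than $\eta^{\ell+3}P>\eta^4z_k$.

Given a dimension $h$, define for $\lambda\ge0$

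$$
\Phi_k(\lambda)=\sum_{\text{subclasses }C}\max\Big(\{0\}\cup\{c_j-\lambda a_j^h:\ j\in C\text{ is small at scale }k\}\Big).
$$

**Algorithm C($t$)**

**Step 0.** Perform Steps 1–3 for all dimensions $h$, shifts $\sigma$ and scales $k$.

**Step 1.** For $i=1,\dots,100$, form the $K$-list of
$$
F_{k,i}=\{v:\ a_v^g\le\tfrac34\text{ for all }g\ne h,\ \ P-c_v\le i\eta z_k\}.
$$
Call the listed items *heads*. Divide the large items into types according to the interval $((1-\eta)^{i+1}z_k,(1-\eta)^iz_k]$, $i\ge0$, that contains their profit. Form the $K$-list of each type.

**Step 2.** Enumerate the *cores*. These are the feasible sets $B=\{v\}\cup B'$, where $v\notin B'$ is a head and $B'$ is a set of listed large items with $c(B')\le2z_k$.

**Step 3.** For each core let $s=1-a^h(B)$. Put $E=0$ if $s=0$, and otherwise put
$$
E=\min\Big\{z_k,\ \min_{1\le i\le100}\big(i\eta z_k+\Phi_k(i\eta z_k/s)\big)\Big\}.
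$$
The *score* of the core is $c(B)+E-6\eta z_k$.

**Step 4.** If there is no core, return the empty set. Otherwise take a core of highest score, with its $h,\sigma,k$ and $s$. Solve the one-dimensional relaxation on the small items, with weights $a_j^h$, capacity $s$, and subclasses in place of classes. Drop the fractional subclass, if any. Delete chosen items one at a time while their total profit exceeds $z_k$. Call the resulting set $D$.

**Step 5.** In $B'\cup D$ keep only the most profitable item of each class. Delete the item in the class of $v$, if any, add $v$, and return the result.

**Theorem 2.3.**

(i) *Algorithm C($t$) returns a feasible set. Its profit is at least $c_u+\frac12c(R)$ for every critical pair $(u,R)$.*

(ii) *Algorithm C($t$) can be implemented in $O((n+t)\log t)$ time.*

*Proof.* (i) Consider any core and write $z=z_k$. Let $Y$ be the value of the relaxation that Step 4 would solve for this core. We claim that

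$$
\min\{z,Y\}\le E\le\min\{z,Y\}+\eta z. \tag{2}
$$

If $s=0$, then $Y=0$ because the weights are positive. If $s>0$, duality gives $Y=\min_{\lambda\ge0}(\lambda s+\Phi_k(\lambda))$, which proves the left inequality. The right one is clear if $Y\ge z$. Otherwise a minimizer $\lambda$ has $\lambda s<z$. Raise $\lambda s$ to the nearest positive multiple of $\eta z$. This adds at most $\eta z$ and does not increase $\Phi_k$, so (2) follows.

For the selected core we have $c(D)\ge\min\{Y,z\}-\eta z\ge E-2\eta z$ and $c(B'\cup D)\le3z$. The sets $B'$ and $D$ use different blocks, so (S) applies, and the first deletion in Step 5 loses at most $3\eta z$. The second can only remove an item of $D$, and loses at most $\eta z$. Hence the returned profit is at least the score.

The returned set respects the classes and the capacity in dimension $h$. By (1), its weight in any other dimension is at most $\frac34+3z/(12z)=1$. Thus it is feasible.

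Now let $(u,R)$ be critical. Choose $h$ so that $a_u^g\le\frac34$ for $g\ne h$. Choose $k$ so that $z=z_k$ satisfies $z/2<c(R)\le z$. Choose $\sigma$ so that the removed levels carry at most a quarter of $c(R)$. The items of $R$ that violate (1) have total profit at most $12z\bar a(R)\le\eta z$. The sets $R_L$ and $R_S$ of large and small items of $R$ therefore satisfy

$$
c(R_L)+c(R_S)\ge\tfrac34c(R)-\eta z,\qquad |R_L|<\eta^{-4}.
$$

Take the least $i\ge1$ with $u\in F_{k,i}$. It exists because $P-c_u\le z$, and every item of $F_{k,i}$ has profit at least $c_u-\eta z$. Replace $u$ by a head $v$ from this set. Then replace the items of $R_L$, one at a time, by listed items of their types. Fewer than $K$ classes are in use. By (R), we can therefore keep the classes distinct without increasing the weight in dimension $h$.

The new large items form a set $B'$ with $(1-\eta)c(R_L)\le c(B')\le2z$. By (1), $B=\{v\}\cup B'$ also fits in the other dimensions, so it is a core. Moreover $s\ge a^h(R_S)$, so (2) gives $E\ge c(R_S)$. The score of $B$ is at least

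$$
c_u+\tfrac34c(R)-9\eta z\ge c_u+\left(\tfrac34-18\eta\right)c(R)\ge c_u+\tfrac12c(R).
$$

(ii) Fix $h$ and $\sigma$. The levels are found by binary search in $O(t+n\log t)$ time, and the subclasses by radix sorting the indices in $O(n+t)$ time. The scales at which an item is large form an interval, as do those at which it is small. Binary search finds both intervals.

An item is large only if $\eta^4z_k<c_j\le z_k$, hence at $O(1)$ scales. So all lists of large items take $O(n+t)$ time. The sets $F_{k,i}$ are nested. We sort their $O(t)$ thresholds, locate each item among them by binary search, and obtain all lists of heads in one scan.

Each scale has $O(1)$ cores. It remains to evaluate $\Phi_k(\lambda)$ at $O(t)$ known pairs $(k,\lambda)$. Let $\Lambda$ be the sorted set of their second components. We sweep through $k=0,\dots,t$ and insert each item when it becomes small. The last scale at which an item is small depends only on its block. Thus a subclass undergoes only insertions until it is removed as a whole.

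For each subclass, a balanced search tree stores a partition of $\Lambda$ into intervals. Each interval is labelled by an item that attains the maximum in the definition of $\Phi_k$ there. A null item of profit and weight zero is allowed as a label. The weights of the labels are nonincreasing from left to right.

When $j$ is inserted, let $\psi(\lambda)$ be $c_j-\lambda a_j^h$ minus the current maximum. This function is concave. It is nondecreasing on the points whose labels have weight at least $a_j^h$, and nonincreasing on the others. One search therefore finds its maximum on $\Lambda$. If the maximum is positive, we move outwards, delete the intervals on which $\psi>0$ throughout, and cut at most two intervals by binary search. The range where $\psi>0$ receives the label $j$. An insertion creates $O(1)$ intervals, so the sweep creates and deletes $O(n)$ intervals, at a cost of $O(\log t)$ each.

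Finally, a segment tree on $\Lambda$ maintains, at each point, the sums over all subclasses of the profits and of the weights of the labels. Creating or deleting an interval is one range addition, and evaluating $\Phi_k(\lambda)$ is one point query. Each takes $O(\log t)$ time. Steps 4 and 5 are performed once and take $O(n+t)$ time. □

## 3. An algorithm with ratio $d+(\frac12)^t$

**Approximation Algorithm($t$)**

**Step 1.** Run Algorithms A, B and C($t$).

**Step 2.** Return the best among their three solutions and a single item of profit $P$.

**Theorem 3.1.** *For fixed $d\ge2$ and every integer $t\ge2$, the Approximation Algorithm($t$) finds a feasible solution of MMKP with ratio at most $d+(\frac12)^t$ in $O((n+t)\log t)$ time.*

*Proof.* The running time follows from Section 2. Let $S$ be optimal, and scale the profits so that $c(S)=d$. Suppose that the returned value satisfies $f^0<d/(d+2^{-t})$. Then

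$$
P\le f^0<1,\qquad d-dP>2^{-t}P. \tag{3}
$$

Put $\theta=1/(d+1)$. By Lemma 2.1, every loose set has profit less than $1+\theta$.

Say that $X\subseteq S$ *relieves* dimension $g$ if $a^g(S\setminus X)\le1-\delta$. Any $X$ with $a^g(X)\ge\delta$ does so. Each dimension $g$ is relieved by a set $X_g$ of profit less than $1$, as two cases show.

(a) If some item of $S$ has weight at least $\delta$ in dimension $g$, take that item.

(b) Otherwise, take the empty set if it relieves $g$. If it does not, then $a^g(S)>1-\delta$, and we can greedily form at least $1/(4\delta)$ disjoint subsets of $S$ with weight in $[\delta,2\delta)$. Take the cheapest. Its profit is at most $4\delta d=1/300$.

Let $X$ be any set that relieves a dimension. Removing from $S$ the set $X$ and the sets $X_g$ for $d-2$ other dimensions leaves a loose set of profit at least $2-c(X)$. Hence

$$
c(X)>1-\theta\ge\tfrac23\quad\text{whenever }X\text{ relieves a dimension.} \tag{4}
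$$

This excludes case (b). So each dimension $g$ has an item $u_g\in S$ of weight at least $\delta$, and its profit exceeds $1-\theta$.

We claim that $S$ contains a set $U$ of $d$ items, each of profit greater than $1-\theta$, such that a most profitable item $u$ of $U$ has weight at most $\frac34$ in all dimensions except possibly one.

Suppose first that $d\ge3$. No item of $S$ has weight at least $\delta$ in two dimensions. Otherwise, removing it and $d-3$ sets $X_g$ would leave a loose set of profit greater than $2$. Thus $U=\{u_1,\dots,u_d\}$ has the required properties.

Suppose now that $d=2$, and let $u$ be a most profitable item of $S$. Then $\frac23<c_u<1$, so $c(S\setminus\{u\})>1>f^0$. Lemma 2.2 implies $\bar a(S\setminus\{u\})>\frac12$. For some $g$ we therefore have $a^g(S\setminus\{u\})>\frac14$ and $a_u^g<\frac34$. If every item of $S\setminus\{u\}$ had weight below $\delta$ in dimension $g$, this set would contain two disjoint sets that relieve $g$. By (4), this would give $c(S)>2$. So some item $u'\ne u$ relieves $g$, and $U=\{u,u'\}$ proves the claim.

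Let $R=S\setminus U$. Then $c(R)<d\theta=1-\theta<P$. By (4), $R$ relieves no dimension, so $\bar a(R)<d\delta=1/1200$. Also

$$
c(R)=d-c(U)\ge(d-dP)+(P-c_u).
$$

Together with (3), this shows that $(u,R)$ is critical. Theorem 2.3 gives

$$
f^0\ge c_u+\tfrac12c(R)\ge\frac{c(U)+c(R)}d=1,
$$

which contradicts (3). □

Note that the time is $O(n)$ for fixed $t$, whatever the number of classes. The hidden constants are very large, and we make no claim of practical efficiency.

## 4. A bound on the faces of Newton polytopes

The *support* of a polynomial $F=\sum_\alpha F_\alpha x^\alpha\ne0$ is the set of exponent vectors $\alpha$ with $F_\alpha\ne0$. Its convex hull is the *Newton polytope* of $F$. The *$w$-face* of a polytope is the face on which $w\cdot\alpha$ is largest. The Newton polytope of a product is the Minkowski sum of those of the factors, and the $w$-face of a sum is the sum of the $w$-faces. We write $[k]=\{1,\dots,k\}$.

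We use two classical results.

- *The Baur–Strassen theorem* [1]. If a polynomial in $\nu$ variables can be computed from the variables and constants by $L$ operations $+,-,\times$, then it and all its first partial derivatives can be computed by $O(L+\nu)$ such operations.
- *Bézout's inequality* (see [4], Chapter 8). A system of $q$ polynomial equations of degree at most two has at most $2^q$ isolated complex solutions.

Let $\Theta_j$ be the operator that differentiates with respect to the $j$th variable and then multiplies by that variable. We do not claim the next lemma as new, but include a proof.

**Lemma 4.1.** *Let $\varphi\in\mathbb C[y_1,\dots,y_r]$ have an $r$-dimensional Newton polytope. For all $\zeta$ outside a proper algebraic subset of $\mathbb C^r$, the system*
$$
\Theta_j\varphi-\zeta_j\varphi=0,\qquad j=1,\dots,r,
$$
*has a solution with nonzero coordinates and nonsingular Jacobian matrix.*

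*Proof.* Put $\gamma_j=\Theta_j\varphi/\varphi$. We first show that $\det(\Theta_i\gamma_j)$ is not identically zero.

Choose $\omega\in\mathbb R^r$ with rationally independent coordinates, and call $\omega\cdot\alpha$ the height of $\alpha\in\mathbb Z^r$. Distinct vectors have distinct heights. Dividing $\varphi$ by its term of least height changes $\gamma$ only by a constant. We may thus assume that $\varphi$ is $1$ plus Laurent monomials of positive height.

We work with formal series that have finitely many terms below any given height. Write $\log\varphi=\sum_{\alpha\in A}\beta_\alpha y^\alpha$, with all $\beta_\alpha\ne0$. Since $\varphi=\exp(\log\varphi)$, the set $A$ spans $\mathbb R^r$. We have $(\Theta_i\gamma_j)=\sum_{\alpha\in A}\beta_\alpha y^\alpha\alpha\alpha^{\mathsf T}$, so the Cauchy–Binet formula gives

$$
\det(\Theta_i\gamma_j)=\sum_{B\subseteq A,\ |B|=r}\det(B)^2\prod_{\alpha\in B}\beta_\alpha y^\alpha .
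$$

As the heights are distinct, the greedy basis of $A$ is the unique basis of least total height. Its term cannot cancel, so the determinant is nonzero.

Now return to the original $\varphi$. The points with nonzero coordinates at which $\varphi\ne0$ and $\gamma$ has a nonsingular Jacobian form a nonempty Zariski open set. Its image under $\gamma$ is constructible, and it has interior points by the inverse function theorem. Hence it contains the complement of a proper algebraic set. At a point with $\gamma(y)=\zeta$, the Jacobian of the stated system is $\varphi(y)$ times that of $\gamma$. □

**Theorem 4.2.** *Let $F\ne0$ be a polynomial in $\nu$ variables that can be computed by $L$ operations $+,-,\times$, and let $1\le r\le\nu$. The number of $w\in[k]^\nu$ for which the $w$-face of its Newton polytope has dimension at least $r$ is at most $2^{O(L+\nu)}k^{\nu-r}$.*

*Proof.* For each such $w$ there is a set $J$ of $r$ coordinates on which the $w$-face has an $r$-dimensional projection. Fix $J$ and the entries of $w$ outside $J$. There are at most $2^\nu k^{\nu-r}$ choices. Let $W$ be the set of vectors $w$ that belong to one choice. It suffices to prove $|W|\le2^{O(L+\nu)}$.

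Let $F^w$ be the sum of the terms of $F$ on the $w$-face. Substitute numbers $\xi_j$ for the variables outside $J$, and call the result $\varphi_w(y)$. Choose $\xi$ outside the zero sets of the finitely many nonzero coefficient polynomials. Then for every $w\in W$ the support of $\varphi_w$ is the projection of that of $F^w$.

By Lemma 4.1, there is a single vector $\zeta$ such that, for every $w\in W$, the system $\Theta_j\varphi_w=\zeta_j\varphi_w$ $(j\in J)$ has a nonsingular solution $y^w$ with nonzero coordinates.

For $M>0$, let $F_M$ be obtained from $F$ by substituting $x_j=M^{w_j}\xi_j$ for $j\notin J$. This polynomial is the same for all $w\in W$. Consider the system

$$
\Theta_jF_M=\zeta_jF_M,\qquad j\in J. \tag{5}
$$

Given $w\in W$, substitute $x_j=M^{w_j}y_j$ for $j\in J$ and divide by $M^{\mu}$, where $\mu$ is the maximum of $w\cdot\alpha$ on the support of $F$. The equations become polynomial in $y$ and $1/M$. At $1/M=0$ they are the system for $\varphi_w$. By the implicit function theorem, for large $M$ the system (5) has an isolated solution with

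$$
x_j=M^{w_j}\big(y_j^w+o(1)\big),\qquad j\in J.
$$

Since all $y_j^w\ne0$, these solutions are distinct for distinct $w$ once $M$ is large. Thus (5) has at least $|W|$ isolated solutions.

By the Baur–Strassen theorem, both sides of all equations in (5) can be computed by $O(L+\nu)$ operations. Introduce one unknown and one equation for each operation. This gives $O(L+\nu)$ equations of degree at most two. Their solution set is the graph of a polynomial map over the solution set of (5), so isolated solutions remain isolated. Bézout's inequality gives $|W|\le2^{O(L+\nu)}$. □

## 5. Matching lower bounds

Once the partition into classes is fixed, a real RAM algorithm that runs in time $T$ unfolds into an *algebraic computation tree* of depth $O(T)$. Each inner node either applies $+,-,\times$ or $\div$ to inputs, real constants or earlier results, or branches on the sign of a computed value. A randomized algorithm may also toss coins. If its worst-case time is $T$, it is a probability distribution on finitely many such trees. We require it to achieve its ratio with probability at least $\frac23$ on each instance with positive integer data. It need only output a value, not a solution.

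**Theorem 5.1.** *Fix $d\ge2$. The following bounds hold for randomized algorithms in this model.*

(i) *Every ratio $\rho<d$ requires $\Omega(n\log n)$ time, even if $m=d$ and all profits equal $1$.*

(ii) *For $2\le t\le n$, the ratio $\rho=d+(\frac12)^t$ requires $\Omega(n\log t)$ time, even if $m=d+1$. In particular, the ratio $d$ requires $\Omega(n\log n)$ time with $d+1$ classes.*

(iii) *For the ordinary $d$-dimensional knapsack problem, the ratio $\rho=d$ requires $\Omega(n\log n)$ time.*

*Proof.* Let $T$ be the running time, and let $n$ be large. We have $T=\Omega(n)$. Indeed, if all weights equal $b$, the algorithm must detect a single profit $d+2$ among profits equal to $1$. So in (ii) we may assume that $t$ exceeds a large constant.

Put $q=d$ in (i), and $q=d+1$ in (ii) and (iii). Put $k=\lfloor\sqrt n\rfloor$ in (i) and (iii). In (ii) put

$$
k=\min\left\{\lfloor\sqrt n\rfloor,\ \left\lfloor\frac{t-1}{\log_2(4d)}\right\rfloor\right\},
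$$

so that $(4d)^k<2^t$ and $\log k=\Omega(\log t)$. It suffices to prove $n\log k=O(T+n)$. Let $n_0$ be the largest multiple of $k$ with $qn_0\le n$, and let $\nu=qn_0$.

*The weights.* Take $q$ families of $n_0$ items each. Each of these $\nu$ items has a positive integer parameter $x_j$, and $b=3d\sum_jx_j$.

- An item $j$ of family $i\le d$ is *heavy*. It has weight $b-dx_j$ in dimension $i$ and weight $x_j$ in the other dimensions.
- An item $j$ of family $d+1$ is *light*. It has weight $x_j$ in every dimension.

Complementary weights of this kind are a standard way to encode comparisons; see, *e.g.*, [6].

We add $n-\nu$ dummy items with profit $1$ and all weights $b$. They fit with no other item. In (i) and (ii) the families are the classes, and the dummy items join the first class. In (iii) all classes are singletons.

Two heavy items of one family never fit together. If a heavy item $j$ fits with an item $j'$ of another family, then

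$$
x_{j'}\le dx_j. \tag{6}
$$

On the other hand, $q$ items from distinct families with equal parameters form a feasible set.

Call $w\in[k]^\nu$ *balanced* if it takes each value $n_0/k$ times on each family. The number of balanced vectors is

$$
\left(\frac{n_0!}{((n_0/k)!)^k}\right)^q\ge(k/\mathrm e)^\nu. \tag{7}
$$

For each balanced $w$, fix a partition of the $\nu$ items into groups $G_1,\dots,G_{n_0}$ such that each group has one item of each family and $w$ is constant on it. Give the items positions $\pi(j)\in[\nu]$, taking first $G_1$, then $G_2$, and so on. Put $G_0=\emptyset$. Let $\tau_j=-1$ for heavy items and $\tau_j=1$ for light items.

Integers $H\ge3$ and $M>d$ will be chosen below. For $s=0,\dots,n_0$, the instance $I(w,s)$ has parameters $x_j=M^{e_j^s}$, where

$$
e_j^s=\begin{cases}H^\nu w_j,& j\in G_s,\\[2pt] H^\nu w_j+\tau_jH^{\nu-\pi(j)},& j\notin G_s.\end{cases}
$$

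*The profits.* In (i), all profits are $1$, and we put $Z=1$.

In (ii) let $\Gamma=4d$, and in (iii) let $\Gamma=4dn_0$. Put $D_\ell=D_0\Gamma^\ell$, where the positive integer $D_0$ will be chosen below. A heavy item has profit $Z-p_j$, and a light item has profit $p_j$. The integers $Z$ and $p_j$ depend on $w$ but not on $s$, and satisfy

$$
Z\in[D_{k+1},2D_{k+1}],\qquad
p_j\in\begin{cases}[D_{w_j},\,2D_{w_j}],& j\text{ heavy},\\ [3dD_{w_j},\,4dD_{w_j}],& j\text{ light}.\end{cases} \tag{8}
$$

All data are positive integers.

*The gap.* We claim that

$$
f^*(I(w,0))\le Z,\qquad f^*(I(w,s))>\rho Z\quad\text{for }s\ge1. \tag{9}
$$

The exponents $e_j^0$ are distinct and $M>d$. By (6), a feasible set of $I(w,0)$ therefore has at most one heavy item. This proves the first inequality in case (i).

In cases (ii) and (iii), suppose that the set has a heavy item $j$. By (6) and the choice of the signs $\tau$, each of its light items $j'$ has $w_{j'}<w_j$. There is at most one such item in (ii), and there are at most $n_0$ in (iii). Their total profit is at most $\Gamma D_{w_j-1}=D_{w_j}\le p_j$, so the set has profit at most $Z$. A feasible set of light items alone has profit at most $\Gamma D_k\le Z$.

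For $s\ge1$, the group $G_s$ is feasible in $I(w,s)$. In (i), its profit is $d>\rho Z$. In (ii) and (iii), let $\ell$ be the value of $w$ on $G_s$. Its profit is at least

$$
d(Z-2D_\ell)+3dD_\ell\ge dZ+2D_1\ge(d+\Gamma^{-k})Z>\rho Z.
$$

This proves (9). A correct output thus satisfies $f^0\le Z$ on $I(w,0)$, and $f^0>Z$ on $I(w,s)$ for $s\ge1$.

*The trees.* We modify each tree of the algorithm. It first computes the instance from $x$ and, in cases (ii) and (iii), from $(p,Z)$. At the end it tests the sign of $f^0-Z$. We remove divisions by storing numerators and denominators separately. The new trees have depth at most $L=O(T+n)$, and each test asks for the sign of a polynomial. They do not depend on $D_0$, $H$ or $M$, which we now choose in this order. Tests of identically zero polynomials have a fixed outcome and will be ignored.

View the test polynomials of all the trees as polynomials in $x$, with coefficients that are polynomials in $(p,Z)$. Let $D_0$ exceed the degree of the product of all nonzero coefficients. Every interval in (8) contains more than $D_0$ integers. Hence for each $w$ we can choose $(p,Z)$ in (8) at which this product does not vanish. The support in $x$ of each test polynomial is then the same for all $w$. In case (i) this step is unnecessary.

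Next let $H-1$ exceed the degrees of all test polynomials. On any of their supports, maximizing $e^s\cdot\alpha$ is then the same as the following lexicographic rule: first maximize $w\cdot\alpha$, and then maximize $\tau_j\alpha_j$ successively for $j\notin G_s$, in the order $\pi$. For $s=0$ the maximizer is unique.

Finally, choose $M$ so large that, whenever this maximizer is unique, the sign of the polynomial on $I(w,s)$ is the sign of the corresponding coefficient. This is possible because there are finitely many polynomials and pairs $(w,s)$.

*The count.* For each balanced $w$ and each $s\ge1$, a random tree is correct on both $I(w,0)$ and $I(w,s)$ with probability at least $\frac13$. By (9), some tree therefore sends these two instances to different leaves for at least a third of the pairs $(w,s)$. Fix such a tree.

For each leaf, let $\Pi$ be the Minkowski sum of the Newton polytopes, in $x$, of the test polynomials on the path to that leaf. Fix any one of the chosen values of $(p,Z)$. Then $\Pi$ is the Newton polytope of the product of these polynomials, which can be computed by $O(L)$ operations.

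Put $r=\lceil n_0/10\rceil$. Call $w$ *exceptional* if, for some leaf, the $w$-face of $\Pi$ has dimension at least $r$. There are at most $3^L$ leaves. By Theorem 4.2, the number of exceptional vectors is at most

$$
2^{O(L+\nu)}k^{\nu-r}. \tag{10}
$$

Let $w$ be balanced and not exceptional, and consider the leaf reached by $I(w,0)$. Let $\Pi_0$ be the $w$-face of its polytope. For $s\ge1$, obtain $\Pi_s$ from $\Pi_{s-1}$ by successively maximizing $\tau_j\alpha_j$ for $j\in G_s$, in the order $\pi$. In the chain of faces

$$
\Pi_0\supseteq\Pi_1\supseteq\dots\supseteq\Pi_{n_0},
$$

each strict inclusion lowers the dimension. So there are at most $r-1<n_0/10$ strict inclusions.

Suppose that $\Pi_s=\Pi_{s-1}$. The coordinates $\alpha_j$ with $j\in G_s$ are then constant on $\Pi_{s-1}$. Hence they are constant on each of its Minkowski summands, which are the corresponding faces for the individual test polynomials. For each of these polynomials, omitting $G_s$ from the lexicographic rule therefore leaves the unique maximizer unchanged. The instances $I(w,0)$ and $I(w,s)$ have the same $(p,Z)$, so every test on the path has the same sign on both. They reach the same leaf.

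Thus, for a balanced vector that is not exceptional, the tree separates fewer than a tenth of the pairs. Since it separates at least a third of all pairs, more than a fifth of the balanced vectors are exceptional. By (7) and (10),

$$
\tfrac15(k/\mathrm e)^\nu\le2^{O(L+\nu)}k^{\nu-r}.
$$

Taking logarithms gives $r\log k=O(T+n)$. Since $r=\Omega(n)$, the three bounds follow. The last assertion of (ii) is obtained by taking $t=n$. □

Note that the class constraints on the heavy families are redundant. These families may be split, so (i) and (ii) also hold for every larger fixed $m$, including the values $m\ge2d+1$ considered in [11]. Note also that the proof uses very large integers. It gives no bound for data of bounded length, or for machines that can round or inspect bits.

Theorems 3.1 and 5.1 together give the answer to the questions of Section 1.

**Corollary 5.2.** *Fix $d\ge2$. Consider deterministic or randomized algorithms for MMKP on the real RAM without rounding, with integer data of unrestricted size.*

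(i) *For $2\le t\le n$, the optimal worst-case time for the ratio $d+(\frac12)^t$ is $\Theta(n\log t)$.*

(ii) *Every constant ratio $\rho>d$ is attainable in $O(n)$ time. No ratio $\rho\le d$ is attainable in time $g(m)\cdot o(n\log n)$, for any function $g$.*
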